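\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Cost of SGLD in Singular Models:\\ the Critical Stepsize is $N^{-7/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Langevin Dynamics (SGLD) is mostly applied to models, such as neural networks and matrix factorisations, whose posteriors are neither log-concave nor asymptotically normal. The log-concave theory suggests that with $N$ observations and a fixed batchsize the stepsize $h$ must be $O(N^{-2})$, so that subsampling saves nothing. In this paper we study arbitrary smooth well-specified models of fixed dimension, with no assumption of convexity, identifiability or constant rank. We show that at the scale $N^{-2}$ SGLD follows the exact Langevin diffusion for an explicitly modified prior, blurred by isotropic Gaussian noise. Evaluating each stochastic gradient at a midpoint removes the change of prior. The midpoint scheme reproduces smooth ergodic averages of the true posterior diffusion, including predictive probabilities, to accuracy $o(N^{-1/2})$ for stepsizes up to $N^{-7/4}$, apart from logarithms. The exponent $7/4$ is sharp. With a short final phase of decreasing stepsizes the scheme simulates a unit of time of the diffusion in total variation with $N^{7/4+\gamma}$ gradient evaluations, for any $\gamma>0$. The Euler method with full gradients costs $N^2$ at its stability limit.
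\end{abstract}

\section{Introduction}
Subsampling is the standard way to make gradient based posterior simulation affordable on large datasets, and SGLD \citep{WT} is its simplest instance. Whether it saves any work is less clear. \citet{N17} compared SGLD with the Euler scheme for strongly log-concave posteriors at accuracy $N^{-1/2}$. They found that a constant batchsize calls for $h=O(N^{-2})$, which cancels the benefit of the cheaper steps. Since larger steps work well in machine learning, they asked whether this success in more complicated models is due to averaging over slightly different models, and not to simulation of the posterior.

Much is now known about regular models. The invariant measure of SGLD was studied by \citet{BDM} and \citet{Negrea}, and control variates by \citet{Baker}. \citet{JPS} and \citet{PSZ} proved lower bounds on the cost that are essentially linear in $N$, and \citet{Majka} refined the cost comparison under dissipativity. The models in the question, however, are singular \citep{Watanabe}. The parameters that fit the data form an extended set with corners and crossings, along which the Fisher information changes rank. \citet{HH} point out that the usual guarantees for SGLD do not cover them.

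The closest results concern stochastic gradient descent near a smooth manifold of minimisers with a Hessian of constant rank. \citet{Blanc} and \citet{Damian} showed that noise whose covariance is the Hessian produces isotropic normal fluctuations and a drift that lowers the trace of the Hessian. \citet{LWA}, building on \citet{Katz}, obtained the limiting diffusion on the manifold for general noise; see also \citet{Shalova}. On such a manifold, the form of our modified prior can be read off from their formulas. These limit theorems use a projection onto the manifold, which is not available at singular points. \citet{Larsson} allows singular analytic zero sets, but treats the exact diffusion with isotropic noise.

In this article we compare the discrete algorithm with an exact diffusion at finite $N$, with bounds that do not depend on the singularities. This answers the question above for well-specified models, and shows that subsampling can save a power of $N$. At our largest stepsizes the variance of the minibatch noise exceeds that of the injected noise by nearly $N^{1/4}$. It therefore cannot be compensated by injecting less noise, as in \citet{VZT} or \citet{Ye}.

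We do not claim optimality among all samplers. Under global smoothness and a log-Sobolev inequality with constant of order one, the bounds of \citet{CCDR} give about $N^2$ evaluations with plain minibatch gradients, and about $N^{5/3}$ for a variance reduced proximal sampler that repeatedly computes full gradients. Our scheme uses no full gradients and no control variates.

Section~\ref{sec:back} introduces the schemes, the results and the assumptions. Section~\ref{sec:post} collects properties of the posterior and its diffusion. Section~\ref{sec:euler} contains the analysis of the schemes and the cost bounds, and Section~\ref{sec:sharp} shows that the exponent is sharp. Sections~\ref{sec:concl} and~\ref{sec:out} discuss the results and their limits.

\section{Background and Main Results}\label{sec:back}
Let $p(y|\theta)>0$, $\theta\in\R^d$, be a family of densities, and let $\E_\theta$ denote expectation under $p(\cdot|\theta)$. Write $\ell=\log p$ and $\ell_i(\theta)=\ell(y_i,\theta)$ for the observations $y_1,\dots,y_N$. The Fisher information is $I(\theta)=\E_\theta[\nabla\ell\,\nabla\ell^{\top}]$. With prior $e^{-V_0}$, the posterior is proportional to $e^{-V}$, where
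\[
V(\theta)=V_0(\theta)-\sum_{i=1}^N\big(\ell_i(\theta)-\ell_i(\theta^\star)\big).
\]
The true parameter $\theta^\star$ only fixes the additive constant. For a stepsize $h$ and a batchsize $n$ put
\[
c=\frac{hN^2}{n},\qquad s=\frac{hN}{2n}=\frac{c}{2N}.
\]
We study the two schemes
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k+h\Big(-\nabla V_0(\theta_k)+\frac Nn\sum_{i\in B_k}g_i(\theta_k)\Big)+\sqrt{2h}\,\xi_k,
\qquad g_i(\theta)=\nabla\ell_i\big(\theta+\kappa s\nabla\ell_i(\theta)\big),
\end{equation}
with $\kappa\in\{0,1\}$. The $\xi_k$ are independent standard normal vectors. The batches $B_k$ are independent, and each is drawn uniformly with or without replacement. The case $\kappa=0$ is SGLD. We call $\kappa=1$ the \emph{midpoint scheme}, since for $n=1$ it applies the explicit midpoint rule to the gradient flow of one observation. Reusing a sample in this way is familiar from stochastic extragradient methods \citep{Mish}, and the term it cancels is the gradient penalty of \citet{Smith}.

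Running \eqref{eq:sgld} for $K$ steps, that is up to time $T=Kh$, costs $(1+\kappa)TN^2/c$ gradients of single observations. The Euler scheme with full gradients costs $TN/h$, which is of order at least $TN^2$ under the stability restriction $h=O(1/N)$. Subsampling thus gains the factor $c$. We compare \eqref{eq:sgld} with
\begin{equation}\label{eq:X}
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\quad X_0=x_0,\qquad U=V+(1-\kappa)\frac c4\tr I .
\end{equation}
For $\kappa=1$ this is the Langevin diffusion of the true posterior. Horizons $T$ of order at least one are the relevant ones when the posterior is spread over a set of diameter of order one.

A Gaussian example shows the role of $s$. Let $y_i\sim\mathcal N(\theta,1)$, with a flat prior and batches drawn with replacement. SGLD is then an autoregression with stationary variance
\[
\frac{2+c\hat\sigma^2}{N(2-hN)}\approx\frac1N+s,
\]
where $\hat\sigma^2$ is the sample variance. In a general model the covariance of the gradients and the Hessian are both given by $I$. A stiffer direction receives more noise and also damps it faster, so the excess variance is again $s$. The difficulty is that a singular model has no gap between stiff and flat directions.

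\subsection*{Additional Notation}
We set $\langle\theta\rangle=1+|\theta|$ and
\[
\lambda=N^{1/4},\qquad \eps=cN^{-1/4}=hN^{7/4}/n,\qquad \delta=\eps N^{-1/2}.
\]
The constants $q$ and $\Lambda\ge\log N$ are introduced in Section~\ref{sec:ass}. We write $a\preceq b$, or $a=\Ot(b)$, if $|a|\le\Lambda^\beta b$ for an exponent $\beta$ depending only on $d$ and $q$. Outside Section~\ref{sec:sharp}, constants $C$ also depend only on $d$ and $q$. A probability is \emph{negligible} if it is at most $N^Ce^{-\Lambda^2/C}$. We write $\TV$ for the total variation distance between the laws of two random variables, $\|\cdot\|_2$ for the root mean square, and $H:H'=\tr(HH')$ for symmetric matrices.

\subsection{Main Results}
Take $n$ and $T$ fixed and $c\ge1$, and start both processes at a posterior mode. The following statements then hold up to powers of $\log N$ for the midpoint scheme, and up to powers of $c\log N$ for SGLD.
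\begin{enumerate}
\item[(A1)] The scheme can be coupled with the exact diffusion \eqref{eq:X} so that, except with probability $\eps$, the two paths stay within $\sqrt s$ of each other for the whole run (Theorem~\ref{thm:path}).
\item[(A2)] Under this coupling, ergodic averages of a smooth function differ by $\eps N^{-1/2}$ (Theorem~\ref{thm:avg}).
\item[(A3)] The last iterate is within $\sqrt\eps$ in total variation of $X_T+\sqrt s\,Z$, with $Z$ an independent standard normal vector (Theorem~\ref{thm:law}). For the midpoint scheme the blur can be removed, at a total cost of $N^{7/4+\gamma}$ for any $\gamma>0$ (Theorem~\ref{thm:cost}).
\item[(A4)] The exponent $7/4$ is sharp. Beyond it, the accuracy $N^{-1/2}$ in (A2) is lost already in the model $y\sim\mathcal N(\theta^2,1)$ (Theorem~\ref{thm:sharp}).
\end{enumerate}

\begin{remark}
For SGLD the results cover $c$ up to a small power of $N$. They say that the prior has been multiplied by $\exp(-\frac c4\tr I)$. For example, suppose each observation is a uniformly chosen entry of $PQ^\top$, with $P,Q\in\R^{p\times r}$, plus standard normal noise. Then $\tr I=(|P|^2+|Q|^2)/p$ in the Frobenius norm. SGLD therefore adds $c/(2p)$ to the precision of a centred Gaussian prior, whatever the true rank is.
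\end{remark}

\subsection{Assumptions}\label{sec:ass}
We assume that the following hold for some $q\ge1$.
\begin{itemize}
\item[\textbf{S1}] The function $\ell(y,\cdot)$ is $C^5$, and there is $F(y)\ge1$ such that for all $\theta$
\[
|\nabla^j\ell(y,\theta)|\le F(y)\langle\theta\rangle^q\quad(1\le j\le5),\qquad
\E_\theta\exp\big(F/(q\langle\theta\rangle^q)\big)\le2 .
\]
\item[\textbf{S2}] $V_0$ is $C^4$, $|\nabla^jV_0|\le q\langle\theta\rangle^q$ for $0\le j\le4$, and $V_0\ge|\theta|^2/q-q$.
\item[\textbf{S3}] The $y_i$ are independent draws from $p(\cdot|\theta^\star)$, where $|\theta^\star|\le q$.
\end{itemize}
These cover Gaussian regression and softmax classification with bounded inputs, a Gaussian prior, and a network of any fixed size with linear, $\tanh$ or softplus activations. No global Lipschitz condition is imposed. The last assumption defines $\Lambda$.
\begin{itemize}
\item[\textbf{S4}] The number $\Lambda\ge\log N$ satisfies
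\[
n\le\Lambda,\quad c\ge\Lambda^{-1},\quad N^{-1/2}\le T\le\Lambda,\quad U(x_0)\le\Lambda,\quad|\theta_0-x_0|\le\Lambda\sqrt s .
\]
\end{itemize}
The condition on $x_0$ says that the burn-in is over. A posterior mode has $V(x_0)\le V(\theta^\star)\le C$.

In Sections~\ref{sec:post} and~\ref{sec:euler} we assume \textbf{S1}--\textbf{S4} and $N\ge N_0(d,q)$. After Lemma~\ref{lem:data} the dataset is fixed in the event of that lemma, and probabilities refer to the simulation. Theorems~\ref{thm:path}, \ref{thm:avg} and~\ref{thm:law} are trivial unless $\Lambda^{\beta_0}\eps\le1$, for any fixed exponent $\beta_0$. We assume this with $\beta_0$ large. Then quantities of size $\Ot(\eps)$ are small. Since $\eps\ge\Lambda^{-1}N^{-1/4}$, every power of $\Lambda$ that occurs is at most $N^{1/100}$. We will often use
\begin{equation}\label{eq:scales}
\delta=2\lambda s,\qquad \lambda\sqrt s\preceq\eps,\qquad c\sqrt s\preceq\eps,\qquad c\lambda^2s\le\eps^2,\qquad 2s\le hN\preceq s .
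\end{equation}

Two standard tools are needed. The first is the inequality of \citet{Freedman}. A real martingale started at $0$, with increments at most $\sigma$ in modulus and predictable variation at most $\sigma^2$, exceeds $t\sigma$ in modulus with probability at most $2e^{-t/4}$, for $t\ge1$. The second combines Girsanov's theorem with the innovation representation \citep[Chapter~7]{LS}. If $x$ solves \eqref{eq:X} with an additional bounded adapted drift $b$, then on $[0,T]$
\begin{equation}\label{eq:girs}
\mathrm{KL}\big(\mathrm{Law}(x)\,\big|\,\mathrm{Law}(X)\big)\le\frac14\int_0^T\big\|\E[\,b(t)\mid x(r),\,r\le t\,]\big\|_2^2\,dt .
\end{equation}

\section{The posterior and its diffusion in the singular case}\label{sec:post}
Let $\rho(\theta)=\|\sqrt{p(\cdot|\theta)}-\sqrt{p(\cdot|\theta^\star)}\|_{L^2}$ be the Hellinger distance. By \textbf{S1}, derivatives in $\theta$ can be taken under the integral sign, and $I$ is $C^4$ with derivatives of polynomial growth.

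\begin{lemma}\label{lem:data}
With probability at least $1-1/N$ we have $\max_iF(y_i)\le C\log N$ and, for all $\theta$,
\begin{gather}
V(\theta)\ge N\rho(\theta)^2+|\theta|^2/C-C\log N,\label{eq:lower}\\
\Big|\frac1N\sum_{i}\varphi(y_i,\theta)-\E_\theta\varphi(\cdot,\theta)\Big|\le C\langle\theta\rangle^C\big(\rho(\theta)+N^{-1/2}\log^3N\big),\label{eq:lln}
\end{gather}
for every entry $\varphi$ of $\nabla\ell$, $\nabla^2\ell$, $\nabla^3\ell$, $\nabla\ell\nabla\ell^\top$ and $\nabla^2\ell\,\nabla\ell$.
\end{lemma}
\begin{proof}
Choose $\bar F=C\log N$ with $\PP(F(y_1)>\bar F)\le N^{-4}$. Fix $\theta$ and $t\ge1$. We have
\[
\E\exp\Big(\frac12\sum_i(\ell_i(\theta)-\ell_i(\theta^\star))\Big)=(1-\rho^2/2)^N\le e^{-N\rho^2/2},
\]
so the sum is at most $-N\rho^2+2t$ except with probability $e^{-t}$. By Hoeffding's inequality, the empirical mean of $\varphi1_{\{F\le\bar F\}}$ is within $C\bar F^2\langle\theta\rangle^{2q}\sqrt{t/N}$ of $\E_{\theta^\star}\varphi$ except with probability $2e^{-t}$. This bound includes the truncation bias.

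Apply both bounds on a grid of mesh $(N\langle z\rangle)^{-C_1}$ in the unit cube around each $z\in\mathbb Z^d$, with $t=C_2\log(N\langle z\rangle)$. For $C_2$ large the failure probabilities sum to at most $N^{-2}$. On $\{\max_iF(y_i)\le\bar F\}$ all functions involved, including $\rho$, are Lipschitz on the cube with constant $(N\langle z\rangle)^C$. For $C_1$ large the bounds therefore extend to all $\theta$. Now \textbf{S2} gives \eqref{eq:lower}, and \eqref{eq:lln} follows from
$|\E_{\theta^\star}\varphi-\E_\theta\varphi|\le\rho\,(2\E_{\theta^\star}\varphi^2+2\E_\theta\varphi^2)^{1/2}$.
\end{proof}

Let $\mathcal D=\{U\le3\Lambda^2\}$. Since $U\ge V$, \eqref{eq:lower} gives $|x|\preceq1$ and $\rho(x)\preceq N^{-1/2}$ on $\mathcal D$. On any ball of radius $\Ot(1)$ about the origin, the derivatives of the $\ell_i$ are $\Ot(1)$ and those of $U$ up to order four are $\Ot(N)$.

Let $\Sigma(\theta)$ be the empirical covariance of the vectors $\nabla\ell_i(\theta)$. The mean drift of \eqref{eq:sgld} is $-\nabla U+G$, where
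\[
G=(1-\kappa)\frac c4\nabla\tr I+\sum_i(g_i-\nabla\ell_i).
\]
On the same balls $G$ and $\nabla G$ are $\Ot(c)$. The next lemma is the only structure of the model that we use.

\begin{lemma}\label{lem:bartlett}
Let $x\in\mathcal D$ and $A=I(x)^{1/2}$, and let $A_{(j)}$ denote $A$ acting on the $j$th index of a tensor. There are tensors $Z_j$ and a vector $z$, all of size $\Ot(1)$, such that at $x$
\begin{gather}
\nabla U=\Ot(\sqrt N),\qquad\nabla^2U=NI+\Ot(\sqrt N),\qquad\Sigma=I+\Ot(N^{-1/2}),\label{eq:B2}\\
\nabla^3U=N\sum_{j=1}^3A_{(j)}Z_j+\Ot(\sqrt N),\label{eq:B3}\\
G-\frac s2\nabla\Delta U=cAz+\Ot(cN^{-1/2}).\label{eq:BG}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:lln}, empirical means at $x$ equal $\E_x$-expectations up to $\Ot(N^{-1/2})$. The derivatives of $V_0$ and $c\tr I$ are $\Ot(\sqrt N)$. Differentiating $\int p(y|\theta)\,dy=1$ gives the Bartlett identities $\E_x\nabla\ell=0$, $-\E_x\nabla^2\ell=I$ and
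\[
-\E_x\partial_{ijk}\ell=\E_x\big[\partial_{ij}\ell\,\partial_k\ell+\partial_{ik}\ell\,\partial_j\ell+\partial_{jk}\ell\,\partial_i\ell+\partial_i\ell\,\partial_j\ell\,\partial_k\ell\big].
\]
The first two give \eqref{eq:B2}. For a scalar function $\varphi$ and any vector $v$ we have $|v\cdot\E_x[\varphi\nabla\ell]|\le(\E_x\varphi^2)^{1/2}|Av|$. Hence $\E_x[\varphi\nabla\ell]=Az$ for some $z$ with $|z|^2\le\E_x\varphi^2$. Applied to the third identity this gives \eqref{eq:B3}.

Taking a trace in the third identity,
\[
\frac s2\nabla\Delta U=\frac c2\E_x[\nabla^2\ell\,\nabla\ell]+\frac c4\E_x\big[(\Delta\ell+|\nabla\ell|^2)\nabla\ell\big]+\Ot(cN^{-1/2}).
\]
If $\kappa=0$, then $G=\frac c2\E_x[\nabla^2\ell\,\nabla\ell]+\frac c4\E_x[|\nabla\ell|^2\nabla\ell]$. If $\kappa=1$, then
\[
G=s\sum_i\nabla^2\ell_i\nabla\ell_i+\Ot(Ns^2)=\frac c2\E_x[\nabla^2\ell\,\nabla\ell]+\Ot(cN^{-1/2}).
\]
In both cases the first terms cancel, and what remains has the form $c\,\E_x[\varphi\nabla\ell]+\Ot(cN^{-1/2})$.
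\end{proof}

We call a path $x(\cdot)$ \emph{regular up to step $k$} if it stays in $\mathcal D$ on $[0,kh]$ and satisfies $|x(t)-x(jh)|\le\Lambda^2\sqrt h$ for all $j<k$ and $t\in[jh,(j+1)h]$.

\begin{lemma}\label{lem:reg}
Except with negligible probability, $X$ is regular up to step $K$.
\end{lemma}
\begin{proof}
By \eqref{eq:lower}, $\int e^{-U/2}\le N^C$ and $e^{-U}$ is integrable. The symmetric diffusion $X$ is therefore non-explosive and leaves $e^{-U}$ invariant. Put $t_0=N^{-4}$. Within distance one of $\mathcal D$ we have $|\nabla U|\le N^{3/2}$. So from any point of $\mathcal D$, except with negligible probability, $X$ moves by at most $N^{-3/2}$ in time $t_0$, and $U$ changes by at most one. To keep $X$ in $\mathcal D$ it thus suffices to show that $\PP(U(X_{jt_0})>2\Lambda^2)$ is negligible for each $j\ge1$.

Let $\varphi(y)$ be the probability that $U(X_{(j-1)t_0})>2\Lambda^2$ when $X_0=y$. By invariance,
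\[
\int\varphi e^{-U}=\int_{\{U>2\Lambda^2\}}e^{-U}\le N^Ce^{-\Lambda^2}.
\]
On the ball $\mathcal B$ of radius $N^{-3/2}$ around $x_0$ we have $U\le\Lambda+1$, so $\int_{\mathcal B}\varphi$ is negligible. There we also have $t_0|\nabla U|^2\le1$. Comparing with Brownian motion by Girsanov's theorem and Cauchy--Schwarz,
\[
\E\big[\varphi(X_{t_0});\ X\text{ stays in }\mathcal B\text{ until }t_0\big]\le C\Big(t_0^{-d/2}\int_{\mathcal B}\varphi\Big)^{1/2},
\]
which is negligible. Finally, in $\mathcal D$ the drift over one step is $\Ot(h\sqrt N)\le\sqrt h$ by \eqref{eq:B2}. Gaussian tail bounds and $K\le N^3$ give the condition on the increments.
\end{proof}

\section{Euler method for the singular case with subsampling}\label{sec:euler}
We introduce a controlled diffusion
\begin{equation}\label{eq:x}
dx(t)=\big(-\nabla U(x(t))+b(t)\big)dt+\sqrt2\,dW_t,\qquad x(0)=x_0,
\end{equation}
and drive \eqref{eq:sgld} by the same noise, $\sqrt h\,\xi_k=W_{(k+1)h}-W_{kh}$. Write $x_k=x(kh)$ and $u_k=\theta_k-x_k$. The control pulls $x$ towards the chain, in the spirit of the asymptotic couplings of \citet{HM}. It is not small, but it is nearly centred given the path of $x$. By \eqref{eq:girs} it then hardly changes the law of $x$. A related use of Gaussian noise to hide centred minibatch noise, one step at a time, appears in \citet{Das}.

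We first treat a single block of time. Let $H_k$, $S_k$ and $A_k$ be the values of $\nabla^2U$, $\nabla^3U$ and $I^{1/2}$ at $x_k$, and put
\[
J_{k,l}=(\Id-hH_{l-1})\cdots(\Id-hH_k),\qquad J_{l,l}=\Id,\qquad R=\Lambda^3\sqrt s .
\]
Let $\tau$ be $\Lambda^{-\beta_1}N^{-1/2}$ rounded down to a multiple of $h$. The exponent $\beta_1$ is fixed in Lemma~\ref{lem:energy} and \eqref{eq:cov} below, and depends only on the exponents in Lemma~\ref{lem:bartlett}.

A \emph{block} consists of $L$ steps with $1/N\le Lh\le2\tau$, indexed from $0$. It starts from $|u_0|\le R$, and a vector $v$ with $|v|\le2R$ is given. During step $k$ the control is
\begin{equation}\label{eq:b}
b_k=\frac{J_{0,k+1}\,v}{Lh}\quad\text{if $x$ has been regular so far},\qquad b_k=0\quad\text{otherwise}.
\end{equation}
The control does not use the minibatches of the block. We may therefore condition on $W$, and hence on the whole path of $x$ in the block, and these minibatches remain independent. In the next two subsections we do so, and assume that the path is regular.

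\subsection{Controlling the variance}
Fix $l\le L$ and a unit vector $e$. Define homogeneous polynomials $P^j_k(u)$ of degree $j=1,2,3$ by $P^1_l(u)=e\cdot u$, $P^2_l=P^3_l=0$, and, with $P^0=0$,
\begin{equation}\label{eq:P}
P^j_k=P^j_{k+1}-h\,(H_ku)\cdot\nabla P^j_{k+1}-\frac h2\,S_k[u,u]\cdot\nabla P^{j-1}_{k+1},\qquad k<l .
\end{equation}
Thus $P^1_k(u)=e\cdot J_{k,l}u$. We identify each polynomial with its symmetric tensor, with the Frobenius norm, and write $AP$ for $A_{(1)}P$.

\begin{lemma}\label{lem:energy}
For $\beta_1$ large enough, $|J_{k,l}|\le2$ in operator norm, and
\[
E_j:=\max_{k\le l}|P^j_k|^2+Nh\sum_{k<l}|A_kP^j_{k+1}|^2\preceq\lambda^{2(j-1)},\qquad j=1,2,3 .
\]
\end{lemma}
\begin{proof}
Write $P=P^j_{k+1}$, $P'=P^{j-1}_{k+1}$ and $A=A_k$. By \eqref{eq:B2}, the inner product of $(H_ku)\cdot\nabla P$ with $P$ is $jN|AP|^2+\Ot(\sqrt N|P|^2)$. The inner product of $S_k[u,u]\cdot\nabla P'$ with $P$ contracts one index of $S_k$ with $P'$ and two with $P$. By \eqref{eq:B3} it is
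\[
\Ot\big(N|AP'||P|+N|P'||AP|+\sqrt N|P'||P|\big).
\]
Take squared norms in \eqref{eq:P}. The terms of order $h^2$ are $\Ot(h\sqrt N(|P|^2+|P'|^2))$, because $hN^2=cn\le\sqrt N$. Young's inequality gives
\[
|P^j_k|^2+Nh|AP|^2\le\big(1+\Ot(h\sqrt N)\big)|P|^2+\Ot\big(hN|P'|^2+hN^{3/2}|AP'|^2\big).
\]
Choose $\beta_1$ so that the product of the factors $1+\Ot(h\sqrt N)$ over $2\tau/h$ steps is at most $2$. Summation then gives $E_1\le4$, which bounds $J_{k,l}$. It also gives $E_j\preceq(N\tau+\sqrt N)E_{j-1}\preceq\lambda^2E_{j-1}$ for $j=2,3$.
\end{proof}

Let $\zeta'_k$ be the centred minibatch term of the scheme, and $\zeta_k$ its analogue along $x$:
\[
\zeta_k'=h\Big(\frac Nn\sum_{i\in B_k}g_i(\theta_k)-\sum_{i=1}^Ng_i(\theta_k)\Big),\qquad
\zeta_k=h\Big(\frac Nn\sum_{i\in B_k}\nabla\ell_i(x_k)-\sum_{i=1}^N\nabla\ell_i(x_k)\Big).
\]
The $\zeta_k$ are independent and centred, and $\zeta_k\preceq s$. Their covariance is $hc\,\Sigma(x_k)$, multiplied by $(N-n)/(N-1)$ when sampling without replacement. In either case \eqref{eq:B2} gives
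\begin{equation}\label{eq:covz}
\Cov\zeta_k=hc\big(I(x_k)+\Ot(N^{-1/2})\big)=s\big(\Id-(\Id-hH_k)^2\big)+\Ot(hs\sqrt N).
\end{equation}
For $M_l=\sum_{k<l}J_{k+1,l}\zeta_k$ the main terms telescope:
\begin{equation}\label{eq:cov}
\Cov M_l=s\big(\Id-J_{0,l}J_{0,l}^\top\big)+\Ot(s\,lh\sqrt N).
\end{equation}
The implied exponent does not depend on $\beta_1$, so we may take $\beta_1$ large enough that $\Cov M_l\le2s\,\Id$. By Freedman's inequality, except with negligible probability,
\begin{equation}\label{eq:M}
\max_{l\le L}|M_l|\le\Lambda^2\sqrt s .
\end{equation}

\subsection{Controlling the bias}
The linearised dynamics would give $u_l=w_l$, where
\[
w_l=J_{0,l}\Big(u_0-\frac lL\,v\Big)+M_l .
\]
The nonlinear drift has size $c$, so over a block it could contribute $c\tau$. The next result, which is the main estimate of the paper, shows that it contributes a small linear term and an error of size $\delta$.

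\begin{proposition}\label{prop:block}
There are matrices $\Gamma_{k,l}$, determined by the path of $x$, with $\sum_k|\Gamma_{k,l}|\preceq\eps$, such that except with negligible probability
\begin{equation}\label{eq:exp}
|u_l|\le8R,\qquad u_l=w_l+\sum_{k<l}\Gamma_{k,l}w_k+\Ot(\delta)\qquad\text{for all }l\le L .
\end{equation}
If $v=u_0$, then on the same event $|u_L|\le R$.
\end{proposition}
\begin{proof}
Let $\sigma$ be the first index with $|u_\sigma|>8R$. Fix $l$ and $e$, and put
\[
P_k=P^1_k+P^2_k+P^3_k,\qquad \Psi_k=P_k-\frac s2\Delta P_k .
\]
Then $\Psi_l(u)=e\cdot u$ and $\nabla^2\Psi_k=\nabla^2P_k$. For $|u|\le8R$, Lemma~\ref{lem:energy} and \eqref{eq:scales} give
\begin{equation}\label{eq:Psi}
\Psi_k-P^1_k\preceq\delta,\qquad\nabla\Psi_k-\nabla P^1_k\preceq\lambda\sqrt s,\qquad\nabla^2\Psi_k\preceq\lambda,\qquad\nabla^3\Psi_k\preceq\lambda^2 .
\end{equation}
They also give, with sums over $k<l\wedge\sigma$,
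\begin{equation}\label{eq:diss}
Nh\sum_k\big|A_k(\nabla\Psi_{k+1}-\nabla P^1_{k+1})(u_k)\big|^2\preceq\lambda^2s,\qquad
Nh\sum_k\big|A_k\nabla\Psi_{k+1}(u_k)\big|^2\preceq1 .
\end{equation}
We follow $\Psi_k(u_k)$ from $k=0$ to $k=l$. Consider a step $k<l\wedge\sigma$. Write $u=u_k$, $P=P_{k+1}$ and $\Psi=\Psi_{k+1}$, and let $\E_k$ denote expectation over $B_k$.

\emph{Step 1: the conditional mean.} Put $Y(u)=H_ku+\frac12S_k[u,u]$. Subtracting \eqref{eq:x} from \eqref{eq:sgld} and expanding about $x_k$ gives $u_{k+1}=u+hD_k+\zeta'_k$, where
\[
D_k=-Y(u)+G(x_k)+r_k-b_k+\Ot(c\sqrt s),\qquad
r_k=\frac1h\int_{kh}^{(k+1)h}\big(\nabla U(x(t))-\nabla U(x_k)\big)dt .
\]
By regularity $r_k=H_k\Ot(\sqrt h)+\Ot(Nh)$. Since $|b_k|\le4RN$, we have $hD_k\preceq s^{3/2}$. Moreover $\zeta_k'-\zeta_k\preceq s^{3/2}$, and
\[
\Cov\zeta'_k=hc\big(I(x_k)+\nabla\Sigma(x_k)[u]+\Ot(N^{-1/2})\big).
\]
As $\lambda^2s^3\le h\eps^2$, Taylor's formula and \eqref{eq:Psi} yield
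\begin{equation}\label{eq:space}
\E_k\Psi(u_{k+1})-\Psi(u)=hD_k\cdot\nabla\Psi+\tfrac12\Cov\zeta'_k:\nabla^2P+\Ot(h\eps).
\end{equation}
By \eqref{eq:P}, $P_{k+1}-P_k$ equals $hY\cdot\nabla P$ minus a homogeneous quartic with coefficients $\Ot(hN\lambda^2)$. At $u$, this quartic and $s$ times its Laplacian are $\Ot(hN\lambda^2s^2)=\Ot(h\eps)$. The product rule for $\Delta(Y\cdot\nabla P)$ therefore gives
\begin{equation}\label{eq:time}
\Psi_{k+1}(u)-\Psi_k(u)=h\Big(Y\cdot\nabla\Psi-s\big(H_k+S_k[u]\big):\nabla^2P-\frac s2\nabla\Delta U(x_k)\cdot\nabla P\Big)+\Ot(h\eps).
\end{equation}
In the last product we may replace $\nabla P$ by $\nabla\Psi$, with error $\Ot(cs\lambda^2)$. Add \eqref{eq:space} and \eqref{eq:time}. The terms in $Y$ cancel. Also $\frac c2I(x_k)-sH_k=\Ot(cN^{-1/2})$, and $cN^{-1/2}\lambda=\eps$. What remains is
\begin{multline*}
h^{-1}\big(\E_k\Psi_{k+1}(u_{k+1})-\Psi_k(u_k)\big)
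=\Big(G(x_k)-\frac s2\nabla\Delta U(x_k)+r_k\Big)\cdot\nabla\Psi-b_k\cdot\nabla\Psi\\
+\Big(\frac c2\nabla\Sigma(x_k)-sS_k\Big)[u]:\nabla^2P+\Ot(\eps).
\end{multline*}

\emph{Step 2: summing the means.} Suppose $l\le\sigma$. We multiply by $h$ and sum over $k<l$. The remainder contributes $\Ot(\tau\eps)=\Ot(\delta)$.

By \eqref{eq:BG}, \eqref{eq:B2} and $N\sqrt h\preceq c$, the first term is $\Ot(c|A_k\nabla\Psi|+\eps)$. By Cauchy--Schwarz and \eqref{eq:diss} it contributes $\Ot(c\sqrt{\tau/N}+\tau\eps)=\Ot(\delta)$.

For the second term, $h\sum|b_k|\le4R$. By \eqref{eq:b} and \eqref{eq:Psi} it contributes $-\frac lL\,e\cdot J_{0,l}v+\Ot(\delta)$.

In the third term, the part with $\nabla^2P^3$ is $\Ot(c\lambda^2s)=\Ot(\eps)$. The part with $\nabla^2P^2$ is linear in $u$ and in $e$, with coefficients of size $\Ot(c\lambda)$ determined by $x$. It contributes $e\cdot\sum_kQ_{k,l}u_k$ for matrices with $\sum_k|Q_{k,l}|\preceq\tau c\lambda\le\eps$.

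\emph{Step 3: the fluctuations.} The variables
\[
\mu_k=1_{\{k<\sigma\}}\big(\Psi(u_{k+1})-\E_k\Psi(u_{k+1})-e\cdot J_{k+1,l}\zeta_k\big)
\]
are martingale differences. For $k<\sigma$, \eqref{eq:Psi} gives $\mu_k=(\nabla\Psi-\nabla P^1_{k+1})(u)\cdot\zeta_k+\Ot(s^{3/2})$, and in particular $\mu_k\preceq\delta$. By \eqref{eq:covz} and \eqref{eq:diss}, their predictable variation is
\[
\Ot\big(s\cdot\lambda^2s+\tau cN^{-1/2}\cdot\lambda^2s+Ls^3\big)=\Ot(\delta^2),
\]
where we used $L\le\sqrt N/s$. Freedman's inequality gives $\sum_{k<l}\mu_k\preceq\delta$ except with negligible probability.

\emph{Step 4: conclusion.} Take a union bound over $l$ and over coordinate vectors $e$. Since $\Psi_0(u_0)=e\cdot J_{0,l}u_0+\Ot(\delta)$, we obtain
\begin{equation}\label{eq:volt}
u_l=w_l+\sum_{k<l}Q_{k,l}u_k+\Ot(\delta)\qquad\text{for all }l\le\sigma\wedge L .
\end{equation}
The last two terms are $\Ot(\eps\sqrt s)$, hence at most $\sqrt s$. By \eqref{eq:M}, $|w_l|\le7R$, so $\sigma>L$. If $v=u_0$, then $w_L=M_L$, and so $|u_L|\le R$. Solving the triangular system \eqref{eq:volt} by its Neumann series gives \eqref{eq:exp}.
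\end{proof}

We now join the blocks. Split the run at multiples of $h$, $0=t_0<t_1<\dots<t_m=T$, into blocks of duration between $\tau$ and $2\tau$. This needs only $T\ge\tau$. In the block starting at $t_j$ we use \eqref{eq:b} with
\[
v=v_j:=1_{\mathcal G_j}\,u_{t_j/h}.
\]
Here $\mathcal G_j$ is the event that $x$ is regular up to time $t_j$ and that the conclusions of Proposition~\ref{prop:block} held in all earlier blocks. Thus $|v_j|\le R$.

Let $\mathcal F_j$ be generated by the Brownian path and the minibatches before time $t_j$, and let $\mathcal H_j=\mathcal F_j\vee\sigma(W)$. Given $\mathcal H_j$, the $M_l$ of block $j$ are centred and bounded by $N^C$. Hence \eqref{eq:exp} implies, for $t_j\le kh\le t_{j+1}$,
\begin{equation}\label{eq:mean}
\E\big[1_{\mathcal G_{j+1}}u_k\mid\mathcal H_j\big]=\Pi_{j,k}\,v_j+\Ot(\delta).
\end{equation}
The matrices $\Pi_{j,k}$ are determined by $x$ on $[0,t_{j+1}]$, and vanish if this path is not regular. Their norm is at most $3$. For $kh=t_{j+1}$ it is $\Ot(\eps)\le\frac12$, because $w_L=M_L$.

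\begin{lemma}\label{lem:filter}
Fix $i$ and let $\mathcal Y_t=\mathcal F_i\vee\sigma(x(r),\,r\le t)$. For $i\le j<m$,
\[
z_j:=\big\|\E[v_j\mid\mathcal Y_{t_{j+1}}]\big\|_2\preceq2^{i-j}\sqrt s+\delta .
\]
\end{lemma}
\begin{proof}
Given $\mathcal F_j$, the law of $x$ in block $j$ depends only on $v_j$ and on the past of $x$. By \eqref{eq:girs}, its relative entropy with respect to the uncontrolled diffusion from $x(t_j)$ is at most $R^2/\tau$. Given $\mathcal Y_{t_j}$, this reference law does not depend on $v_j$. So the conditional mutual information between $v_j$ and the path in block $j$ is at most $R^2/\tau$.

This mutual information is the mean relative entropy of the law of $v_j$ given $\mathcal Y_{t_{j+1}}$ with respect to its law given $\mathcal Y_{t_j}$. Since $|v_j|\le R$, Pinsker's inequality gives
\[
\big\|\E[v_j\mid\mathcal Y_{t_{j+1}}]-\E[v_j\mid\mathcal Y_{t_j}]\big\|_2^2\le2R^4/\tau\preceq\delta^2 .
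\]
Next, $\mathcal Y_{t_{j+1}}\subset\mathcal H_j$, so \eqref{eq:mean} gives $\|\E[v_{j+1}\mid\mathcal Y_{t_{j+1}}]\|_2\le\frac12z_j+\Ot(\delta)$. Together these show $z_{j+1}\le\frac12z_j+\Ot(\delta)$, and $z_i\le R$.
\end{proof}

\begin{theorem}\label{thm:path}
The scheme \eqref{eq:sgld} and the diffusion \eqref{eq:X} can be coupled so that, on an event $\mathcal E$ with $\PP(\mathcal E^c)\preceq\eps$, the path $X$ stays in $\mathcal D$ and
\[
\max_{k\le K}|\theta_k-X_{kh}|\le\Lambda^4\sqrt s .
\]
\end{theorem}
\begin{proof}
In block $j$ the control is $v_j$ multiplied by a matrix of norm at most $2/(t_{j+1}-t_j)$ that is determined by the past of $x$. Use \eqref{eq:girs}, Jensen's inequality and Lemma~\ref{lem:filter} with $i=0$:
\[
\mathrm{KL}\big(\mathrm{Law}(x)\,\big|\,\mathrm{Law}(X)\big)\le\sum_{j<m}\frac{z_j^2}{\tau}\preceq\frac s\tau+\frac{T\delta^2}{\tau^2}\preceq\eps^2 .
\]
By Pinsker's inequality and maximal coupling, an extension of the probability space carries a process $X$ with the law of \eqref{eq:X} such that $\PP(X\ne x)\preceq\eps$. Put $\mathcal E=\{X=x\}\cap\mathcal G_m$. On $\{X=x\}\setminus\mathcal G_m$, either $X$ is not regular or Proposition~\ref{prop:block} fails in some block. Both have negligible probability, the first by Lemma~\ref{lem:reg}.
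\end{proof}

\begin{theorem}\label{thm:avg}
Let $T\ge\Lambda^{-1}$, and let $f\in C^2$ satisfy $|\nabla f|,|\nabla^2f|\le q\langle\theta\rangle^q$. Under the coupling of Theorem~\ref{thm:path},
\[
\Big\|1_{\mathcal E}\,\frac1K\sum_{k<K}\big(f(\theta_k)-f(X_{kh})\big)\Big\|_2\preceq\frac{\eps}{\sqrt N}.
\]
\end{theorem}
\begin{proof}
On $\mathcal E$ the average equals $\frac\tau T\sum_{j<m}\Xi_j+\Ot(s)$, where
\[
\Xi_j=1_{\mathcal G_{j+1}}\frac h\tau\sum_{t_j\le kh<t_{j+1}}\nabla f(x_k)\cdot u_k .
\]
Each $\Xi_j$ is $\mathcal F_{j+1}$-measurable and of size $\Ot(\sqrt s)$. By \eqref{eq:mean}, $\E[\Xi_j|\mathcal H_j]=a_j\cdot v_j+\Ot(\delta)$, where $a_j\preceq1$ is determined by $x$ on $[0,t_{j+1}]$. Lemma~\ref{lem:filter} then gives $\|\E[\Xi_j|\mathcal F_i]\|_2\preceq2^{i-j}\sqrt s+\delta$ for $0\le i\le j$.

Let $p=\lceil\Lambda^2\rceil$, set $\mathcal F_i=\mathcal F_0$ for $i<0$, and write
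\[
\Xi_j=\sum_{r=0}^{p}\big(\E[\Xi_j|\mathcal F_{j+1-r}]-\E[\Xi_j|\mathcal F_{j-r}]\big)+\E[\Xi_j|\mathcal F_{j-p}].
\]
For fixed $r$ the brackets are martingale differences in $j$. The last term has norm $\Ot(\delta)$ for $j\ge p$. Hence $\|\sum_j\Xi_j\|_2\preceq\sqrt{ms}+m\delta$. Since $m\le T/\tau$, the average has norm $\Ot(\sqrt{s\tau/T}+\delta+s)=\Ot(\delta)$.
\end{proof}

\begin{remark}
After enlarging $q$, the theorem applies to $f(\theta)=\int_Bp(y|\theta)\,dy$, uniformly in the set $B$. When $\Lambda$ is a power of $\log N$ and $\eps$ a negative power of $N$, averaging the models along one run therefore gives the same predictive probabilities as the exact diffusion, up to $o(N^{-1/2})$.
\end{remark}

\subsection{The law of a single iterate}
We need to know that the law of an iterate is smooth at the scale $N^{-1/2}$.

\begin{lemma}\label{lem:shift}
Let $\vartheta_{k+1}=\vartheta_k+hF_k(\vartheta_k)+\sqrt{2h}\,\xi_k$, where the maps $F_k$ are independent of the noise and Lipschitz with constant $\bar M\ge N$. If $h\le1/N\le Kh$, then $\TV(\vartheta_K,\vartheta_K+z)\le\bar M|z|/\sqrt N$ for all $z\in\R^d$. The same holds at times $T\ge1/N$ for a diffusion with $\bar M$-Lipschitz drift and noise $\sqrt2\,dW_t$.
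\end{lemma}
\begin{proof}
Let $p=\lceil1/(Nh)\rceil$. The sequence $\vartheta_k+(k-K+p)_+z/p$ ends at $\vartheta_K+z$. It obeys the same recursion, with the last $p$ variables $\xi_k$ shifted by predictable vectors of length at most $(1/p+h\bar M)|z|/\sqrt{2h}$. The relative entropy is at most $ph\bar M^2|z|^2\le2\bar M^2|z|^2/N$, and Pinsker's inequality concludes. For the diffusion, add $z$ at constant speed during $[T-1/N,T]$.
\end{proof}

\begin{theorem}\label{thm:law}
Let $Z$ be a standard normal vector independent of $X$. Then
\[
\TV\big(\theta_K,\;X_T+\sqrt s\,Z\big)\preceq\sqrt\eps .
\]
\end{theorem}
\begin{proof}
It suffices to prove the bound for a run consisting of one block with $\eps\tau\le Lh\le2\eps\tau$. Indeed, we can apply Theorem~\ref{thm:path} up to the start of that block, replace $\Lambda$ by $\Lambda^4$, and use the Markov property of each process.

In this block take $v=u_0-\sqrt s\,Z$, except on the negligible event $\{|Z|>\Lambda\}$, where we take $v=0$. By \eqref{eq:girs}, applied given $Z$, the law of $(Z,x)$ has relative entropy at most $4R^2/(Lh)\preceq N^{-1/4}\preceq\eps$ with respect to that of an independent pair $(Z,X)$. The two laws are therefore within $\Ot(\sqrt\eps)$ in total variation. The minibatches are independent of both pairs. By Lemma~\ref{lem:reg} and Proposition~\ref{prop:block}, except with probability $\Ot(\sqrt\eps)$,
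\begin{equation}\label{eq:last}
\theta_L=x_L+\tilde u+\Ot(\delta),\qquad\tilde u=\sqrt s\,J_{0,L}Z+M_L+\sum_{k<L}\Gamma_{k,L}w_k .
\end{equation}
Here we define the $w_k$ with $v=u_0-\sqrt s\,Z$ for all $Z$. Then $\tilde u$ is an affine function of $Z$ and the $\zeta_k$, with coefficients determined by the path. We set $\tilde u=0$ for paths that are not regular.

Let $0\le f\le1$ be measurable, let $\eta=\sqrt{\eps/N}$, and let $f_\eta$ be the convolution of $f$ with $\mathcal N(0,\eta^2\Id)$. Then $|\nabla^jf_\eta|\le C\eta^{-j}$. We change $\E f(\theta_L)$ in four stages, each with error $\Ot(\sqrt\eps)$.

First, replace $f$ by $f_\eta$. Except with probability $\Ot(\sqrt\eps)$ the chain stays in a ball of radius $\Ot(1)$. We may thus compose its drift with the projection onto that ball, and apply Lemma~\ref{lem:shift} with $\bar M\preceq N$. The further error is $\Ot(\eta\sqrt N)=\Ot(\sqrt\eps)$.

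Second, replace $\theta_L$ by $x_L+\tilde u$. By \eqref{eq:last} the error is $\Ot(\sqrt\eps+\delta/\eta)=\Ot(\sqrt\eps)$.

Third, replace $(Z,x)$ by $(Z,X)$. Given a regular path $X$, the vector $\tilde u$ is now a sum of independent terms. The last sum in \eqref{eq:last} has root mean square $\Ot(\eps\sqrt s)$. So by \eqref{eq:cov}, $\tilde u$ has mean $\Ot(\eps\sqrt s)$ and covariance $s(\Id+\Ot(\eps))$.

Fourth, replace each term containing a $\zeta_k$ by a normal vector with the same covariance. These terms are $\Ot(s)$ and their variances sum to $\Ot(s)$. The third absolute moments, before and after the replacement, thus sum to $\Ot(s^2)$. Lindeberg's replacement argument gives the error $\Ot(s^2/\eta^3)=\Ot(\sqrt\eps)$.

We have arrived at $\E f(X_{Lh}+Z')$. Given a regular $X$, the vector $Z'$ is normal with mean $\Ot(\eps\sqrt s)$ and covariance $s(\Id+\Ot(\eps))+\eta^2\Id$. Since $\eta^2\preceq\eps s$, this law is within $\Ot(\eps)$ of $\mathcal N(0,s\,\Id)$ in total variation.
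\end{proof}

\subsection{Cost bounds}
By Theorem~\ref{thm:avg}, ergodic averages of accuracy $o(N^{-1/2})$ cost $N^{7/4}$ per unit of time, up to powers of $\Lambda$. A draw without blur costs little more, because the small stepsizes are needed only for a short time.

\begin{theorem}\label{thm:cost}
Fix $n$ and $\gamma\in(0,1/4)$. Let $V(\theta_0)\le N^{o(1)}$ and $1\le T\le N^{o(1)}$, and let $X$ be the Langevin diffusion of the true posterior started at $\theta_0$. There is a deterministic stepsize schedule for the midpoint scheme, of total duration $T'=T+o(1)$ with $T'\ge T$, that uses
\[
O\big(T\,N^{7/4+\gamma}\big)
\]
gradient evaluations and whose last iterate is within $o(1)$ of $X_{T'}$ in total variation. In particular, if the law of $X_T$ is within $o(1)$ of the posterior, so is that of the last iterate.
\end{theorem}
\begin{proof}
Let $\alpha>0$ be small and put $c_j=N^{1/4-\gamma-j\alpha}$ and $s_j=c_j/(2N)$. Let $j_0$ be the first index with $c_{j_0}\le N^{-\alpha}$; it does not depend on $N$. Run the scheme with $c_0$ for time $T$, and then with each of $c_1,\dots,c_{j_0}$ for time $N^{-1/3}$, rounding up to whole steps. The cost is $O(TN^{7/4+\gamma}+N^{5/3+2\alpha})$, and the first term dominates.

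We claim that after stage $j$ the iterate is within $o(1)$ in total variation of $X_t+\sqrt{s_j}\,Z$, where $t$ is the current time. Use Theorem~\ref{thm:law} with $\Lambda=N^{2\alpha}$. Its error is at most $N^{2\alpha\beta-\gamma/2}$, which tends to zero for small $\alpha$. This proves the claim for $j=0$. By Lemma~\ref{lem:reg}, $V(X_t)\le N^{o(1)}$ throughout with probability tending to one. Also $|\sqrt{s_j}\,Z|\le\Lambda\sqrt{s_{j+1}}$ with probability tending to one. So the pair $(X_t+\sqrt{s_j}\,Z,\,X_t)$ satisfies \textbf{S4} for the next stage, and the claim follows by induction.

Finally, $X$ stays with probability tending to one in a ball on which its drift is $N^{1+o(1)}$-Lipschitz. Lemma~\ref{lem:shift} gives
$\TV(X_{T'},X_{T'}+\sqrt{s_{j_0}}\,Z)\le N^{o(1)}\sqrt{c_{j_0}}+o(1)\to0$.
\end{proof}

\section{Sharpness of the exponent}\label{sec:sharp}
Our bounds are uniform over $|\theta^\star|\le q$. We now show that, with this uniformity, the error $cN^{-3/4}$ of Theorem~\ref{thm:avg} locates the threshold correctly. In this section probabilities include the data, and $O$ and $o$ have their usual meaning.

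\begin{theorem}\label{thm:sharp}
Let $y_i\sim\mathcal N(\theta^2,1)$, $\theta\in\R$, with a standard normal prior. Fix $\gamma\in(\frac14,\frac12)$ and $\alpha\in(\frac12-\gamma,\frac14)$, and let $\theta^\star=N^{-\alpha}$. Run the midpoint scheme with $n=1$, $c=N^\gamma$ and $K=\lceil1/h\rceil$. Start it and the diffusion at the positive posterior mode. Then under any coupling, with probability tending to one,
\[
\frac1K\sum_{k<K}(X_{kh}-\theta_k)\ge\frac15N^{\gamma+\alpha-1},\qquad\text{where }\gamma+\alpha-1>-\frac12 .
\]
\end{theorem}
\begin{proof}
We have $V'(\theta)=2N\theta(\theta^2-a^2)$ with $a^2=\bar y-1/(2N)$. With probability tending to one, the mode satisfies $a=(1+o(1))N^{-\alpha}$, the empirical second moment of the $y_i$ is $1+o(1)$, and any fixed empirical moment is bounded. Both $Na^4$ and $Na^2/c$ then grow like positive powers of $N$.

Here $\ell_i'=2(y_i-\theta^2)\theta$ and $\ell_i''=2(y_i-3\theta^2)$. Uniformly in $\theta\in\mathcal I=[a/2,2a]$, the increment $D$ of the scheme from $\theta$ therefore satisfies
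\begin{equation}\label{eq:mom}
\E D=h\big(-V'+(2+o(1))c\theta\big),\quad
\E D^2=h\big(2+(4+o(1))c\theta^2\big),\quad
\E|D|^p\le C_p\big(h(1+ca^2)\big)^{p/2}.
\end{equation}

We first check that both processes stay in $\mathcal I$. Put $z=\theta-a$, $r=hNa^2=o(1)$ and $\omega^2=(1+ca^2)/(Na^2)$. On $\mathcal I$ we have $z\,\E D\le-\frac32rz^2+Cr\omega|z|$, and $\E|D|^p\le C_pr\omega^p$ for $p\ge2$. For even $p$, Young's inequality gives
\[
\E(z+D)^p\le(1-r)z^p+C_pr\omega^p .
\]
Hence $\E[(\theta_k-a)^p;\ \theta_j\in\mathcal I\text{ for }j<k]\le C_p\omega^p$. As $\omega/a$ decays like a power of $N$, a large $p$ and a union bound show that the chain stays in $\mathcal I$ with probability tending to one. The diffusion does so by Lemma~\ref{lem:reg}, since $V\ge Na^4/C$ at the endpoints of $\mathcal I$.

Next we solve the Poisson equation approximately. Put $\varphi_0(\theta)=\theta$, and define
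\[
\psi_j'=\frac{\varphi_j-\varphi_j(a)}{V'},\qquad\varphi_{j+1}=\psi_j'' .
\]
By induction, $\varphi_j$ is $a(Na^4)^{-j}$ times a fixed smooth function of $\theta/a\in(0,\infty)$. Let $\psi=\sum_{j<j_0}\psi_j$ and $\mu=\sum_{j<j_0}\varphi_j(a)$, with $j_0$ fixed and large. Then on $\mathcal I$
\begin{equation}\label{eq:poisson}
\psi''-V'\psi'=\mu-\theta+\varphi_{j_0}=\mu-\theta+O(1/N).
\end{equation}
Normalise $\psi(a)=0$ and cut $\psi$ off smoothly outside $\mathcal I$, so that $\psi^{(j)}=O(N^{-1}a^{-1-j})$ on $\R$ for $0\le j\le3$. The leading term is $\psi_0'=1/(2N\theta(\theta+a))$. Therefore on $\mathcal I$
\begin{equation}\label{eq:sign}
\theta\psi'+\theta^2\psi''=-\frac{(1+o(1))\,\theta}{2N(\theta+a)^2}\le-\frac{1-o(1)}{9Na}.
\end{equation}

By It\^o's formula and \eqref{eq:poisson}, the time average of $X$ is $\mu+O_P(1/(Na^2))=\mu+o_P(N^{-1/2})$. The average over the grid differs from it by $O_P(\sqrt h+hNa^3)=o_P(N^{-1/2})$.

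For the chain, expand $\psi$ to second order. After division by $h$, the remainder has expectation $O(N^{-1}a^{-4}\sqrt h\,(1+ca^2)^{3/2})=o(c/(Na))$. So \eqref{eq:mom}--\eqref{eq:sign} give, on $\mathcal I$,
\[
h^{-1}\E\big[\psi(\theta+D)-\psi(\theta)\big]\le\mu-\theta-\Big(\frac29-o(1)\Big)\frac c{Na}.
\]
Sum this along the run. The boundary terms are $O(1/(Na))$. The martingale part, stopped at the exit from $\mathcal I$, has standard deviation $O(\sqrt{1+ca^2}/(Na^2))$. Both are $o(c/(Na))$. Hence the average of the chain is at most $\mu-(\frac29-o_P(1))N^{\gamma+\alpha-1}$, which proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}
In a well-specified model the two explanations proposed by \citet{N17} for the success of SGLD are compatible. The algorithm does average over perturbed models. The perturbations are nearly centred, however, on an exact Langevin path for a posterior whose prior favours small Fisher information, and they drop out of smooth averages. This holds whatever the singularities of the model are.

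A second gradient evaluation restores the intended prior. The stepsize can then be raised from $N^{-2}$ to $N^{-7/4}$, up to logarithms, and in general no further at accuracy $N^{-1/2}$. Over horizons of order one, subsampling is thus cheaper than the Euler method with full gradients by nearly $N^{1/4}$. The cost remains superlinear, in agreement with the known lower bounds.

\section{Outlook}\label{sec:out}
Our results concern the error of the algorithm relative to the diffusion. They do not bound the mixing time of the diffusion, which can be very long, and they do not describe an invariant measure of the chain, which need not exist under \textbf{S1}. The dimension is fixed, and we have not tracked the powers of $\Lambda$. Correct specification is used in an essential way in Lemma~\ref{lem:bartlett}.

In Theorem~\ref{thm:sharp} the error exceeds $N^{-1/2}$ but is still small compared with the width of the posterior. If accuracy is measured relative to that width, larger stepsizes may be admissible. The Gaussian example of Section~\ref{sec:back} shows that predictive probabilities move by order $s$, so $h=N^{-3/2}$ is a limit in any case. We do not know whether it is reached in every singular model.

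\end{document}
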